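# One Lyapunov function for all bounded scalings of the gradient projection network: Application to sharp noise tolerance in convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that, up to an arbitrarily small angle, every differentiable convex function $f$ on $R^N$ with a minimizer is well conditioned. For each $\varepsilon\in(0,1)$ there is a Lipschitz function $V$ whose gradient, almost everywhere off the minimizers, makes an angle at most $\arcsin\varepsilon$ with $\nabla f$ and has norm between $1$ and $C(N,\varepsilon)$. The constant is not explicit, but it does not depend on $f$. For solvable convex programs with Lipschitz gradient, this gives a Lyapunov function for the scaled gradient projection network that is common to all scaling matrices with eigenvalues in $[1/\mu,\mu]$. For $N\ge2$ and $\mu>1$, we then characterize the additive disturbances under which the network converges for all such programs and all such time-varying scalings. For white noise with nonincreasing square-integrable amplitude $\sigma$, the condition is $\int\sigma<\infty$, and it is already necessary for an $\ell_1-\ell_2$ problem with two unknowns. For the stochastic iteration with bounded variance and nonincreasing Robbins–Monro steps $\gamma_j$, the sharp condition is $\sum\gamma_j^{3/2}<\infty$.

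**Keywords:** Neural network; Scaled gradient projection; Common Lyapunov function; Noise tolerance; $\ell_1-\ell_2$ minimization

## 1. Introduction

In compressed sensing [1,2], a sparse signal is commonly estimated from noisy measurements $b\in R^k$ by solving

$$\min_{x\in R^n}\ \tfrac12\|b-Ax\|_2^2+\tau\|x\|_1. \tag{1}$$

Writing $x=u-v$ and $z=(u,v)$ turns (1) into the minimization of a convex quadratic $F(z)$ over the nonnegative orthant $\Omega$ [3]. Analog networks have long been proposed for solving such problems in real time [4,5]. Liu and Hu [6] introduced the network

$$\frac{dz}{dt}=-z+P_\Omega\big(z-D\nabla F(z)\big), \tag{2}$$

where $D$ is a positive diagonal matrix. They proved convergence with the Lyapunov function $F(z)-F(z^*)+\frac12(z-z^*)^TD^{-1}(z-z^*)$, and suggested using (2) for general convex programs.

This function contains $D$, so the argument needs $D$ to be constant. However, the rule recommended in [6], which inverts the diagonal of the Hessian, makes $D$ depend on the state for a general $F$. Moreover, the gains of a circuit drift and its neurons receive noise. It is therefore natural to ask whether one Lyapunov function serves for all scalings, and how much noise the network tolerates when the scaling varies.

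Earlier work on variable scalings follows two routes. The first restricts the variation of the metric. Combettes and Vũ [7], Bonettini and Prato [8] and Salzo [9] impose summability conditions on it. Jin, Censor and Jiang [10] treat summable perturbations when the effect of the scaling is itself summable. The second route restricts the objective, through an error bound [11] or the Kurdyka–Łojasiewicz (KL) inequality [12]. Its constants depend on the problem, and the KL inequality can fail for smooth convex functions on the plane [13,14].

On the geometric side, Manselli and Pucci [15] and Daniilidis et al. [16] bounded the length of steepest descent curves of convex functions. Daniilidis, Deville and Durand-Cartagena [17] extended this to a relaxed class of curves, with a relaxation parameter below $1/N$. With random noise and a fixed metric, square-summable steps or a square-integrable noise amplitude suffice for gradient dynamics [18,19]. Dereich and Kassing [20] obtained convergence of bounded stochastic gradient sequences on Łojasiewicz landscapes for steps $j^{-a}$ with $2/3<a\le1$, under moment assumptions.

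In this paper, we show that every differentiable convex $f$ on $R^N$ with a minimizer has a Lipschitz companion $V$ with

$$1\le|\nabla V|\le C(N,\varepsilon),\qquad \angle(\nabla V,\nabla f)\le\arcsin\varepsilon \tag{3}$$

almost everywhere off the minimizers. No reparametrization $V=\varphi\circ f$ can do this in general. For such a $V$, the lower bound in (3) is the KL inequality. The uniform two-sided bound already fails for elongated ellipses.

The upper bound in (3) is what controls disturbances, and a length bound for descent curves does not supply it. For instance, take a function on a circle that declines gently and climbs back over a very short arc. Its descent curves have bounded length, yet a tiny push across that arc produces a whole further turn. Our main step shows that convexity excludes this mechanism at all scales.

Section 2 defines the disturbed network, constructs $V$, and derives the convergence criteria for deterministic and random disturbances. Section 3 gives two examples showing that the criteria for random noise are sharp, even for diagonal scalings close to the identity. Section 4 concludes.

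## 2. The neural network model and stability analysis

Let $|\cdot|$ be the Euclidean norm. We call the problem $\min_{z\in\Omega}F(z)$ *admissible* if $\Omega\subset R^N$ is closed and convex, $F:R^N\to R$ is convex with an $L$-Lipschitz gradient, and the solution set $\Omega^*$ is nonempty. The split form of (1), with $\tau>0$, is admissible with $N=2n$ and $L=2\|A\|^2$.

For $\mu\ge1$, let $\mathcal D_\mu$ be the set of symmetric matrices with eigenvalues in $[1/\mu,\mu]$. For $D\in\mathcal D_\mu$ put

$$G_D(z)=-z+P^D_\Omega\big(z-D\nabla F(z)\big),$$

where $P_\Omega^D$ is the projection in the norm $(z^TD^{-1}z)^{1/2}$. For the orthant and diagonal $D$, this is the right side of (2). The map $G_D$ is Lipschitz with constant $L_G=1+\mu(1+\mu L)$. We study the network

$$z(t)=z_0+\int_0^tG_{D(s)}(z(s))\,ds+U(t). \tag{4}$$

The *scaling* $D:[0,\infty)\to\mathcal D_\mu$ is measurable. The accumulated disturbance $U$ is continuous, with $U(0)=0$. By Picard iteration, (4) has a unique solution on $[0,\infty)$.

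We begin with a geometric statement about curves that descend most of the time. Fix $\varepsilon\in(0,1)$. A *path* on a compact interval $I$ of positive length consists of a 1-Lipschitz curve $y:I\to R^N$, a continuous level $\ell:I\to R$ and a continuous unit vector $p:I\to R^N$ such that

$$\ell(s)\le\ell(t)\quad\Longrightarrow\quad\langle p(t),y(s)-y(t)\rangle\le0. \tag{5}$$

A time $t$ is *bad* unless $y'(t)$ exists and $\langle p(t),y'(t)\rangle\le-\varepsilon$. We write $\beta(J)$ for the measure of the bad times in $J\cap I$. The level may rise by any amount during the bad times.

**Lemma 1.** *Given $N$, $\kappa>0$ and positive numbers $R_1,R_2,\dots$, there is an integer $K$ with the following property. If $v_1,\dots,v_K\in R^N$ and $|v_m|\le R_m$, then for some $m<m'$*

$$\operatorname{dist}(v_m,[0,v_{m'}])<\kappa(1+|v_m|).$$

**Proof.** Otherwise a diagonal argument gives an infinite sequence satisfying the reverse inequality for all $m<m'$. Its terms are $\kappa$-separated, so $|v_m|\to\infty$. Take a subsequence with increasing norms and convergent directions. Far along it, $\operatorname{dist}(v_m,[0,v_{m'}])<\kappa|v_m|$, a contradiction. □

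**Theorem 1.** *There is $\eta=\eta(N,\varepsilon)>0$ such that every path on $I=[t_0,t_0+T]$ with $\beta(I)\le\eta T$ has a time $t\in I$ with*

$$\langle p(t),y(t_0)-y(t)\rangle\ge\eta T. \tag{6}$$

The proof is an induction on the set of possible normals. It uses a support function as a monotone quantity, following [15]. Cutting a set near a central point is an idea familiar from cutting-plane methods and convex body chasing [21].

**Proof.** *Step 1: a minimal set of normals.* Call a compact subset $P$ of the unit sphere *$\eta$-good* if the assertion holds for all paths that also satisfy $\operatorname{dist}(p(t),P)\le\eta$ on $I$. Call $P$ *good* if it is $\eta$-good for some $\eta>0$. An $\eta$-good set remains so for smaller $\eta$, and the empty set is good.

Every singleton is $\eta$-good for $\eta=\varepsilon/5$. Indeed, $p$ then varies by at most $2\eta$. At $t=t_0+T$, the left side of (6) is therefore at least $[(\varepsilon-2\eta)(1-\eta)-\eta]T\ge\eta T$.

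Suppose that the sphere is not good. If the intersection of a chain of compact sets is $\eta$-good, then some member lies in its $\eta/2$-neighborhood and is $\eta/2$-good. By Zorn's lemma, there is therefore a minimal compact set $P$ that is not good.

Let $E=\operatorname{span}P$, and let $\Pi$ be the orthogonal projection onto $E$. The set $\operatorname{conv}(P\cup\{0\})$ contains a closed ball of $E$, with center $a$ and radius $2\rho>0$. Thus $|a|+2\rho\le1$, and

$$\phi(w)=\langle a,w\rangle+\rho|w|$$

is 1-Lipschitz. Maximizing $\langle\cdot,w\rangle$ over that ball shows that

$$w\in E\setminus\{0\},\ \ \phi(w)\ge0\quad\Longrightarrow\quad\langle q,w\rangle\ge\rho|w|\ \text{ for some }q\in P. \tag{7}$$

Choose a finite $\rho/8$-net $\{q_i\}\subset P$ of $P$. The sets $P_i=\{q\in P:|q-q_i|\ge\rho/8\}$ are proper compact subsets of $P$. Hence they are all $\eta_0$-good for some $\eta_0\in(0,\varepsilon/5]$.

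Put $Q=1+4/\rho\ge9$ and $\kappa=\eta_0\rho/(72Q)$. Take $K$ from Lemma 1 with $R_m=4^m+3/\rho$, and set

$$H=4^K,\qquad \zeta=\frac{\eta_0}{4QH},\qquad \Theta=\frac{2(Q+2)(H+1)}{\zeta\eta_0}.$$

Finally, let $0<\lambda\le\min\{\kappa/Q,\,1/(8H^2)\}$ be sufficiently small. The constants in $O(\cdot)$ below depend only on the quantities fixed before $\lambda$.

*Step 2: two auxiliary functions.* The set $P$ is not $\lambda^2$-good. After translating and rescaling, we obtain a path on $[0,1]$ with $y(0)=0$ and

$$\beta([0,1])\le\lambda^2,\qquad \operatorname{dist}(p(t),P)\le\lambda^2,\qquad \langle p(t),-y(t)\rangle<\lambda^2 \tag{8}$$

for all $t$. Put $\xi=\Pi y$. Add an artificial time $-1$ with $\xi(-1)=0$, and define

$$Z(t)=\{-1\}\cup\{s\in[0,1]:\ell(s)\le\ell(t)\}.$$

Since $|p-\Pi p|\le\lambda^2$, (5) and (8) give

$$\langle p(t),\xi(s)-\xi(t)\rangle\le\lambda^2|s-t|,\qquad s\in Z(t). \tag{9}$$

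Choose $\delta\in(0,\lambda]$ such that $|p(s)-p(t)|\le\eta_0$ whenever $|s-t|\le\delta$. For $t\in[0,1]$ let

$$g(t)=\delta+\max_{s\in Z(t)}\{\phi(\xi(s)-\xi(t))-\lambda|s-t|\},\qquad h(t)=\max_{s\in Z(t)}\{\langle a,\xi(s)\rangle-\lambda|s-t|\}.$$

Taking $s=t$ and $s=-1$, and using $\langle a,\cdot\rangle\le\phi$, we have

$$g\ge\delta,\qquad h\ge-2\lambda,\qquad \langle a,\xi\rangle\le h\le\langle a,\xi\rangle+g. \tag{10}$$

If $\ell(t')\le\ell(t)$, then $Z(t')\subset Z(t)$, and so

$$g(t')\le g(t)+2|t'-t|,\qquad h(t')\le h(t)+\lambda|t'-t|. \tag{11}$$

*Step 3: an alternative.* We claim that every interval $J=[t,t+T]\subset[0,1]$ with $T>0$ and $\beta(J)\le\eta_0T$ contains a time $t'$ with

$$\text{(i)}\ \ g(t')\le QT\qquad\text{or}\qquad\text{(ii)}\ \ \langle p(t'),y(t)-y(t')\rangle\ge\eta_0T.$$

If $T\le\delta$, then (ii) holds because $\{p(t)\}$ is $\eta_0$-good. Suppose that $T>\delta$ and that (i) fails throughout $J$. Let $t_*$ minimize $\ell$ on $J$, let $s$ attain the maximum in $g(t_*)$, and put $w=\xi(s)-\xi(t_*)$. Then

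$$|w|\ge\phi(w)>4T/\rho+\lambda|s-t_*|.$$

For every $t'\in J$ we have $s\in Z(t')$. Since $\lambda\le\rho/2$, (9) gives

$$\langle p(t'),w\rangle\le\lambda^2|s-t_*|+2T\le\rho|w|/2.$$

Take $q$ from (7). Then $|p(t')-q|\ge\rho/2$ on $J$. Choose $i$ with $|q-q_i|\le\rho/8$. Since $\lambda^2\le\min\{\rho/8,\eta_0\}$, a point of $P$ nearest to $p(t')$ belongs to $P_i$, and $\operatorname{dist}(p(t'),P_i)\le\eta_0$. The set $P_i$ is $\eta_0$-good, so the restriction of the path to $J$ satisfies (ii).

*Step 4: choice of a starting time.* The function

$$\Psi(t)=g(t)+Hh(t)+\frac{t}{8H}-\Theta\beta([0,t])$$

is bounded below. From now on, fix $t$ with $\Psi(t)\le\inf\Psi+\delta/4$, and put $r=g(t)\ge\delta$. For all $t'\in[t,1]$,

$$g(t')+H\big(h(t')-h(t)\big)+\frac{t'-t}{8H}\ge\frac{3r}4+\Theta\beta([t,t']). \tag{12}$$

Apply Step 3 to $[0,\lambda^2/\eta_0]$. Alternative (ii) contradicts (8), so (i) holds, and (10) yields $\inf\Psi\le O(\lambda^2)$. Also $\Psi(t)\ge r-2H\lambda+t/(8H)-\Theta\lambda^2$. Hence $r=O(\lambda)$ and $t=O(\lambda)$. All intervals used below therefore lie in $[0,O(\lambda)]$, which is contained in $[0,1]$ for small $\lambda$.

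Next we show that

$$\beta([t,t+T])<\zeta T\qquad\text{for all }T\ge r. \tag{13}$$

Otherwise take the largest $T\ge r$ for which this fails, and note that $T\le\lambda^2/\zeta$. Put $T'=2T/\eta_0\ge T$ and $J=[t+T,t+T+T']$. By maximality, $\beta(J)\le\zeta(T+T')\le\eta_0T'$. Step 3 provides $t'\in J$.

In case (ii), $\langle p(t'),y(t)-y(t')\rangle\ge2T-T>0$. Then $\ell(t')<\ell(t)$ by (5), and (11) gives $g(t')\le r+2(T+T')\le QT'$. Thus $g(t')\le QT'$ in both cases. By (10), $h(t')-h(t)\le(Q+2)T'$. The left side of (12) is then at most

$$(Q+2)(H+1)T'=\Theta\zeta T,$$

while the right side is larger. This proves (13).

*Step 5: a descending chain.* We construct times $t=t_0<t_1<\dots<t_{2K}$ with decreasing levels such that

$$t_j-t\le2^jr,\qquad r/2\le g(t_j)\le2^jr,\qquad h(t_j)\ge h(t)-r. \tag{14}$$

These bounds hold for $j=0$. Given $t_j$ with $j<2K$, put $T_j=g(t_j)/(2Q)$. Then $T_j\ge r/(4Q)$, and $t_j+T_j\le t+2^{j+1}r\le t+Hr$. By (13),

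$$\beta([t_j,t_j+T_j])\le\zeta Hr\le\eta_0T_j.$$

Let $t_{j+1}$ be the time that Step 3 provides in this interval.

In case (ii), $\ell(t_{j+1})<\ell(t_j)$ by (5). In case (i), $g(t_{j+1})\le g(t_j)/2$. The level decreases in this case too, since otherwise (11) would give $g(t_j)\le(1/2+1/Q)g(t_j)$.

By (11), we now have $g(t_{j+1})\le2g(t_j)\le Hr$ and $h(t_{j+1})-h(t)\le\lambda Hr$. Inserting the second bound in (12) gives

$$g(t_{j+1})\ge\tfrac34r-\lambda H^2r-\tfrac18r\ge\tfrac12r.$$

Inserting the first gives $H(h(t_{j+1})-h(t))\ge-Hr$. This proves (14) for $j+1$.

Call step $j$ *separating* if (ii) holds at it. A separating step at most doubles $g$, and any other step at least halves it. Since $g(t_{2m})\ge r/2$, the first $2m$ steps include at least $m$ separating ones. Hence there are separating steps $j_1<\dots<j_K$ with $j_m<2m$.

*Step 6: the contradiction.* Let $s\in Z(t_{2K})$ attain the maximum in $h(t_{2K})$. Then $s\in Z(t_j)$ for all $j$. By (14) and $\lambda H\le1$,

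$$\langle a,\xi(s)\rangle-\lambda|s-t_j|\ge h(t)-2r,\qquad 0\le j\le2K. \tag{15}$$

Put $w_j=\xi(t_j)-\xi(s)$. For $j=0$, (15) and (10) give $-\langle a,w_0\rangle-\lambda|s-t|\ge-2r$. The definition of $g(t)$ gives $\phi(-w_0)-\lambda|s-t|\le r$. Therefore

$$|w_0|\le3r/\rho,\qquad\lambda|s-t|\le|w_0|+2r\le4r/\rho. \tag{16}$$

For general $j$, (10) and (11) give $\langle a,\xi(t_j)\rangle\le h(t_j)\le h(t)+r$. Using $s$ in the definition of $g(t_j)$, together with (15), we get $g(t_j)\ge\rho|w_j|-3r$. Adding $8g(t_j)\ge4r$ yields

$$9g(t_j)\ge\rho(r+|w_j|).$$

Let $j$ be separating, and write $p=p(t_{j+1})$. Then

$$\langle p,\xi(t_j)-\xi(t_{j+1})\rangle\ge(\eta_0-\lambda^2)T_j\ge\tfrac12\eta_0T_j\ge2\kappa(r+|w_j|).$$

On the other hand, for $j'>j$, (9) and (16) give

$$\langle p,\xi(t_{j'})-\xi(t_{j+1})\rangle\le\lambda^2Hr\le\kappa r,\qquad \langle p,\xi(s)-\xi(t_{j+1})\rangle\le\lambda Qr\le\kappa r.$$

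Thus $p$ separates $\xi(t_j)$ from the segment $[\xi(s),\xi(t_{j'})]$, and

$$\operatorname{dist}(w_j,[0,w_{j'}])\ge\kappa(r+|w_j|).$$

By (14) and (16), the vectors $v_m=w_{j_m}/r$ satisfy $|v_m|\le4^m+3/\rho$. This contradicts the choice of $K$. Hence the sphere is good, which is the assertion. □

In particular, a closed path has more than an $\eta$ fraction of bad times: start it where $\ell$ is least, and compare (5) with (6). We now convert Theorem 1 into a potential, using Willems' construction of the available storage [22].

**Theorem 2.** *For every $N$ and $\varepsilon\in(0,1)$ there is $C=C(N,\varepsilon)$ with the following property. Let $f:R^N\to R$ be continuously differentiable and quasiconvex, with $S=\operatorname{argmin}f\ne\emptyset$ and $\nabla f\ne0$ outside $S$. (Every differentiable convex function with a minimizer qualifies.) Then there is a $C$-Lipschitz function $V$ on $R^N$ such that:*

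*(a) $\operatorname{dist}(z,S)\le V(z)\le C\operatorname{dist}(z,S)$ for all $z$.*

*(b) If $\langle\nabla f(z),d\rangle<-\varepsilon|\nabla f(z)||d|$, then $V(z+sd)\le V(z)-s|d|$ for all small $s>0$.*

*(c) The inequalities (3) hold at every point outside $S$ where $V$ is differentiable.*

**Proof.** Take $\eta$ from Theorem 1 and let $C=1/\eta$. A 1-Lipschitz curve $y$ avoiding $S$ becomes a path on setting $\ell=f(y)$ and $p=\nabla f(y)/|\nabla f(y)|$, since (5) follows from quasiconvexity. Put $V=0$ on $S$. For $z\notin S$ put

$$V(z)=\sup\big\{T-C\beta([0,T])\big\},$$

where the supremum is over all $T\ge0$ and all such curves on $[0,T]$ with $y(0)=z$. Taking $T=0$ shows that $V\ge0$.

A curve with $\beta([0,T])>\eta T$ contributes a negative number. For any other curve with $T>0$, Theorem 1 gives a time $t$ such that, for every $z^*\in S$,

$$\eta T\le\langle p(t),z-y(t)\rangle\le\langle p(t),z-z^*\rangle\le|z-z^*|.$$

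Hence $V(z)\le C\operatorname{dist}(z,S)$.

If the segment $[z,z']$ avoids $S$, we can prefix it, at unit speed, to any curve starting from $z'$. This gives $V(z)\ge V(z')-C|z-z'|$. If the segment meets $S$, the same inequality follows from $V(z')\le C|z-z'|$. So $V$ is $C$-Lipschitz.

Under the hypothesis of (b), a short segment from $z$ in the direction $d$ avoids $S$ and has no bad times. Prefixing it proves (b).

For $0<c<1$, the function $V+c|\cdot-z|$ attains its minimum. By (b) with $d=-\nabla f$, it does so in $S$. Thus $V(z)\ge c\operatorname{dist}(z,S)$, and letting $c\to1$ completes (a).

Finally, let $V$ be differentiable at $z\notin S$, and put $p=\nabla f(z)/|\nabla f(z)|$. By (b) and continuity, $\langle\nabla V(z),d\rangle\le-1$ for all unit vectors $d$ with $\langle p,d\rangle\le-\varepsilon$. The choice $d=-p$ gives $\langle\nabla V(z),p\rangle\ge1$. The choices $d=-\varepsilon p+\sqrt{1-\varepsilon^2}\,e$, with $e\perp p$ a unit vector, give the angle bound. □

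The field $G_D$ is not a gradient, and no step size restriction is placed on $D$. The next proof shows that it is nevertheless a uniform descent direction for one smooth convex function.

**Theorem 3.** *There is $C=C(N,\mu,L)$ such that every admissible problem has a $C$-Lipschitz function $V$ with $\operatorname{dist}(\cdot,\Omega^*)\le V\le C\operatorname{dist}(\cdot,\Omega^*)$ and the following property. For every absolutely continuous curve $y$, almost every $t$ and all $D\in\mathcal D_\mu$,*

$$\frac{d}{dt}V(y)\le-|G_D(y)|+C\,|y'-G_D(y)|. \tag{17}$$

**Proof.** Put $c=1/(\mu(\mu+L))$ and $\alpha=\mu c^2$, so that $\alpha(\mu+L)=c$. Consider the Moreau envelope

$$f(z)=\min_{w\in\Omega}\Big\{F(w)+\frac{|z-w|^2}{2\alpha}\Big\}.$$

It is convex and continuously differentiable, and its set of minimizers is $\Omega^*$. Its gradient is $q(z)/\alpha$, where $q(z)=z-w$ and $w$ attains the minimum [23].

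Write $q=q(z)$ and $d=G_D(z)$. The optimality conditions for $z+d$ and for $w$, each tested at the other point, are

$$\langle D^{-1}d+\nabla F(z),\,d+q\rangle\le0,\qquad\langle q/\alpha-\nabla F(w),\,d+q\rangle\le0.$$

Add them, multiply by $\alpha$, and use $\langle\nabla F(z)-\nabla F(w),q\rangle\ge0$. This gives

$$\langle q,d\rangle+|q|^2+c^2|d|^2\le c|q||d|.$$

Since $2c|q||d|\le|q|^2+c^2|d|^2$, it follows that

$$\langle q,d\rangle\le-\tfrac12\big(|q|^2+c^2|d|^2\big)\le-c|q||d|.$$

In particular, $d=0$ on $\Omega^*$, and

$$|q(z)|\le2|G_D(z)|. \tag{18}$$

Apply Theorem 2 to $f$ with $\varepsilon=c/2$. For all $z$ and $D$, we obtain $V(z+sG_D(z))\le V(z)-s|G_D(z)|$ for small $s>0$. As $V$ is $C$-Lipschitz, (17) follows wherever $y$ and $V(y)$ are both differentiable. □

We can now identify the tolerable disturbances. Let $\omega$ be the response of uncoupled leaky neurons to $U$, that is,

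$$\omega(t)=U(t)-\int_0^t\omega(s)\,ds,\qquad\text{or equivalently}\qquad\omega(t)=U(t)-\int_0^te^{-(t-s)}U(s)\,ds. \tag{19}$$

**Theorem 4.** *There is $C_1=C_1(N,\mu,L)$ such that, for every admissible problem, every scaling and every $T$, the solution of (4) satisfies*

$$\int_0^T\Big|\frac{d}{dt}(z-\omega)\Big|\,dt\le C_1\Big(\operatorname{dist}(z_0,\Omega^*)+\int_0^T|\omega|\,dt\Big). \tag{20}$$

*Consider the following statements about $U$.*

*(a) $\int_0^\infty|\omega|\,dt<\infty$ and $\omega(t)\to0$.*

*(b) For every admissible problem in $R^N$, every scaling with values in $\mathcal D_\mu$ and every $z_0$, the solution of (4) converges to a point of $\Omega^*$.*

*Then (a) implies (b). If $N\ge2$ and $\mu>1$, they are equivalent.*

**Proof.** The curve $y=z-\omega$ is locally absolutely continuous, and

$$y'=G_D(z)+\omega=G_D(y)+e,\qquad|e|\le(L_G+1)|\omega|.$$

Integrating (17) gives $\int_0^T|G_D(y)|\le V(z_0)+C\int_0^T|e|$, and (20) follows.

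Assume (a). Then $y$ has finite length and converges to some $y_\infty$. By (18), $\int_0^\infty|q(y)|\,dt<\infty$. Since $q$ is continuous, $q(y_\infty)=0$, so $y_\infty\in\Omega^*$. Finally, $z=y+\omega\to y_\infty$.

Assume (b), with $N\ge2$ and $\mu>1$. Fix $i\ne j$, and take $\Omega=R^N$, $F(z)=z_i^2/2$, initial state $0$ and

$$D(t)=I+\chi(t)(e_ie_j^T+e_je_i^T),\qquad|\chi|\le1-1/\mu,$$

where $e_i,e_j$ are coordinate vectors. Then $z_i=\omega_i$ and $z_j=U_j-\int_0^t\chi\omega_i\,ds$. The solution converges both for $\chi=0$ and for $\chi=(1-1/\mu)\operatorname{sgn}\omega_i$. Subtracting shows that $\omega_i$ is integrable. Since $\omega_i=z_i$ converges, its limit is zero. As $i$ was arbitrary, (a) holds. □

Condition (a) holds whenever $U$ is the integral of an integrable input. It also covers inputs that are not integrable but oscillate rapidly, such as the following one.

**Theorem 5.** *Let $U(t)=\int_0^t\sigma\,dW$, where $W$ is a standard Brownian motion in $R^N$ and $\sigma\ge0$ is deterministic with $\int_0^\infty\sigma^2dt<\infty$. Put $s_j=(\int_j^{j+1}\sigma^2dt)^{1/2}$. If*

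$$\sum_{j\ge0}s_j<\infty, \tag{21}$$

*then statement (b) of Theorem 4 holds almost surely. For nonincreasing $\sigma$, (21) is equivalent to $\int_0^\infty\sigma\,dt<\infty$.*

**Proof.** We have $\omega(t)=\int_0^te^{-(t-s)}\sigma\,dW$. By the Itô isometry,

$$\mathbb E|\omega(t)|\le\sqrt N\sum_{0\le j\le t}e^{-(t-j-1)}s_j.$$

Hence $\mathbb E\int_0^\infty|\omega|\,dt\le e\sqrt N\sum s_j<\infty$. The martingale $U$ is bounded in $L^2$, so it converges almost surely, and then $\omega\to0$ by (19). Theorem 4 applies. The last assertion follows from $\sigma(j+1)\le s_j\le\sigma(j)$ for $j\ge1$. □

The same function $V$ handles the discrete network

$$z^{j+1}=z^j+\gamma_j\big(G_{D_j}(z^j)+\nu^j\big),\qquad D_j\in\mathcal D_\mu. \tag{22}$$

For $\Omega=R^N$, this includes stochastic gradient descent with any preconditioner in $\mathcal D_\mu$ that is chosen from the past. We assume that the steps $\gamma_j\in(0,1/4]$ are nonincreasing and satisfy the Robbins–Monro conditions $\sum\gamma_j=\infty$ and $\sum\gamma_j^2<\infty$.

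**Theorem 6.** *Let the problem be admissible, let the steps be as above, and let $(\nu^j)$ be martingale differences with $\mathbb E|\nu^j|^2\le\sigma^2$ for a constant $\sigma>0$. If $\sum\gamma_j^{3/2}<\infty$, then $z^j$ converges almost surely to a point of $\Omega^*$, for any choice of the matrices $D_j\in\mathcal D_\mu$.*

**Proof.** Define $\omega^0=0$ and $\omega^{j+1}=(1-\gamma_j)\omega^j+\gamma_j\nu^j$. Put $m_j=(\mathbb E|\omega^j|^2+\sigma^2\gamma_j)^{1/2}$. Orthogonality and $\gamma_{j+1}\le\gamma_j$ give $m_{j+1}^2\le(1-\gamma_j)m_j^2+2\sigma^2\gamma_j^2$. Since $m_j\ge\sigma\sqrt{\gamma_j}$,

$$m_{j+1}\le m_j+\frac{m_{j+1}^2-m_j^2}{2m_j}\le m_j-\tfrac12\gamma_jm_j+\sigma\gamma_j^{3/2}.$$

Thus $\sum\gamma_jm_j<\infty$, and $\sum\gamma_j|\omega^j|<\infty$ almost surely. The series $\sum\gamma_j\nu^j$ also converges almost surely. Therefore $\omega^j$ converges, and its limit is zero because $\sum\gamma_j=\infty$.

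Put $y^j=z^j-\omega^j$ and $d^j=G_{D_j}(y^j)$. Then

$$y^{j+1}=y^j+\gamma_j(d^j+e^j),\qquad|e^j|\le(L_G+1)|\omega^j|.$$

Along the segment $y^j+sd^j$, the right side of (17) is at most $-|d^j|+(C+1)L_Gs|d^j|$. For all large $j$ we have $(C+1)L_G\gamma_j\le1$, and hence

$$V(y^{j+1})\le V(y^j)-\tfrac12\gamma_j|d^j|+C\gamma_j|e^j|.$$

It follows that $\sum\gamma_j|d^j|<\infty$ and that $y^j$ converges. By (18) and $\sum\gamma_j=\infty$, the limit belongs to $\Omega^*$. It is also the limit of $z^j$. □

**Remark.** For problem (1), the constant in (20) depends only on $n$, $\mu$ and an upper bound for $\|A\|$. It does not depend on $b$, on $\tau$, or on how close the columns of $A$ are to being linearly dependent. For a twice continuously differentiable $F$, the scaling rule of [6] takes values in $\mathcal D_\mu$ with $\mu=\max\{L,10^6\}$. Theorems 4 and 5 therefore apply to every trajectory that this rule generates on an admissible problem.

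## 3. Illustrative examples

The following two examples are solved analytically. They show that the conditions in Theorems 5 and 6 cannot be weakened. Fix any $\mu>1$ and put $\chi_0=\min\{1/8,\,1-1/\mu\}$.

**Example 1.** Consider (1) with $A=(1,1)$, $b=2$ and $\tau=1$. Its solutions form the segment $x_1+x_2=1$, $x\ge0$, and the rule of [6] gives $D=I$. Let $U$ be as in Theorem 5 with $N=4$, but suppose that $\sum s_j=\infty$. We construct an adapted diagonal scaling for which $x=u-v$ fails to converge with positive probability.

Take $z_0=(\frac12,\frac12,0,0)$ and $D=\operatorname{diag}(1+\chi,1-\chi,1,1)$ with $|\chi|\le\chi_0$. Put $r=u_1+u_2-v_1-v_2-1$, so that $\nabla F=(r,r,2-r,2-r)$. In the region where $u_i\ge1/4$, $|v_i|\le1/8$ and $|r|\le1/8$, we have

$$G_D(z)=-\big((1+\chi)r,\ (1-\chi)r,\ v_1,\ v_2\big).$$

First use this formula on all of $R^4$. Then

$$dv_i=-v_i\,dt+dU_{2+i},\qquad dr=(v_1+v_2-2r)\,dt+d(U_1+U_2-U_3-U_4).$$

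This stable linear system does not involve $\chi$. We may therefore define

$$X(t)=\int_0^t|r|\,ds,\qquad\chi=-\chi_0\operatorname{sgn}(r)\cos X.$$

With this choice,

$$u_1-u_2=2\chi_0\sin X+U_1-U_2. \tag{23}$$

We claim that $X(t)\to\infty$ almost surely. The variable $r(t)$ is centered Gaussian. For $t\in[j+1,j+2]$, the noises $U_1$ and $U_2$ alone contribute at least $2e^{-8}s_j^2$ to its variance. Hence $\mathbb EX(t)\to\infty$. Minkowski's inequality gives $\mathbb EX(t)^2\le\frac\pi2(\mathbb EX(t))^2$. By the Paley–Zygmund inequality, $X(\infty)=\infty$ with positive probability. This is a tail event, since the noise on a bounded interval contributes only an exponentially decaying term to $r$. Kolmogorov's zero–one law proves the claim.

Integration by parts bounds $|r|$ and $|v_i|$ by an absolute constant times $\sup|U|$. When $\sup|U|$ is small, (23) and $u_1+u_2=1+r+v_1+v_2$ show that the solution stays in the region above. It is then the solution of (4). This event has positive probability, because $U$ is a Brownian motion run for the finite time $\int\sigma^2$. Almost surely on this event, $U$ converges and $v\to0$, so (23) shows that $x_1-x_2$ oscillates forever.

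For example, $\sigma(t)=1/(1+t)$ is square-integrable, but arbitrarily small fluctuations of the gains can prevent convergence under this noise.

**Example 2.** Let $\Omega=R^2$ and $F(z)=\frac12(z_1+z_2)^2$. Take steps as in (22), but with $\sum\gamma_j^{3/2}=\infty$. Starting from $z^0=0$, consider

$$z^{j+1}=z^j-\gamma_jD_j\big(\nabla F(z^j)+n_j(1,1)^T\big),$$

where the $n_j$ are independent standard normal variables. Put $r_j=z^j_1+z^j_2$, and choose

$$D_j=\operatorname{diag}(1+\chi_j,1-\chi_j),\qquad\chi_j=\chi_0\operatorname{sgn}r_j.$$

This has the form (22), with martingale differences of bounded variance. We have $r_{j+1}=(1-2\gamma_j)r_j-2\gamma_jn_j$ and

$$z^j_2-z^j_1=2\chi_0\sum_{i<j}\gamma_i|r_i|+2\sum_{i<j}\gamma_i\chi_in_i.$$

The last sum converges almost surely. The variables $r_j$ are centered Gaussian, with $\mathbb Er_{j+1}^2\ge(1-4\gamma_j)\mathbb Er_j^2+4\gamma_j^2$. By induction,

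$$\mathbb Er_j^2\ge\gamma_j\Big(1-\prod_{i<j}(1-4\gamma_i)\Big).$$

The product tends to zero, so $\sum\gamma_j\mathbb E|r_j|=\infty$. Also $\sum_j\gamma_j\prod_{i<j}(1-2\gamma_i)\le1/2$, so finitely many $n_i$ do not affect the convergence of $\sum\gamma_j|r_j|$. The argument of Example 1 then gives $\sum\gamma_j|r_j|=\infty$ almost surely. Hence $|z^j|\to\infty$ almost surely.

Thus, for steps proportional to $(j+1)^{-a}$ with $1/2<a\le1$, convergence is guaranteed for all admissible problems and all scalings in $\mathcal D_\mu$ exactly when $a>2/3$.

## 4. Conclusions

Every differentiable convex function on $R^N$ with a minimizer shares its gradient directions, up to any prescribed angle, with a function whose slope lies between two bounds that depend only on $N$ and the angle. For solvable convex programs with Lipschitz gradient, this yields one Lyapunov function for all scalings in $\mathcal D_\mu$. It also determines which disturbances preserve convergence for all these programs and scalings. The noise conditions $\int\sigma^2<\infty$ and $\sum\gamma_j^2<\infty$ of the fixed-metric theory become, for nonincreasing schedules, $\int\sigma<\infty$ and $\sum\gamma_j^{3/2}<\infty$.

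The proof uses compactness and gives no numerical value for $C(N,\varepsilon)$. Some growth with $N$ is unavoidable, since this constant bounds the relative length of gradient curves, which can be of order $\sqrt N$ for quasiconvex functions [24]. We have not determined the true growth.

## References

[1] D.L. Donoho, Compressed sensing, IEEE Trans. Inf. Theory 52 (2006) 1289–1306.

[2] E.J. Candès, J. Romberg, T. Tao, Stable signal recovery from incomplete and inaccurate measurements, Commun. Pure Appl. Math. 59 (2006) 1207–1223.

[3] M.A.T. Figueiredo, R.D. Nowak, S.J. Wright, Gradient projection for sparse reconstruction: application to compressed sensing and other inverse problems, IEEE J. Sel. Top. Signal Process. 1 (2007) 586–597.

[4] D.W. Tank, J.J. Hopfield, Simple "neural" optimization networks: an A/D converter, signal decision circuit, and a linear programming circuit, IEEE Trans. Circuits Syst. 33 (1986) 533–541.

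[5] C.J. Rozell, D.H. Johnson, R.G. Baraniuk, B.A. Olshausen, Sparse coding via thresholding and local competition in neural circuits, Neural Comput. 20 (2008) 2526–2563.

[6] Y. Liu, J. Hu, A neural network for $\ell_1-\ell_2$ minimization based on scaled gradient projection: application to compressed sensing, Neurocomputing 173 (2016) 988–993.

[7] P.L. Combettes, B.C. Vũ, Variable metric forward–backward splitting with applications to monotone inclusions in duality, Optimization 63 (2014) 1289–1318.

[8] S. Bonettini, M. Prato, New convergence results for the scaled gradient projection method, Inverse Probl. 31 (2015) 095008.

[9] S. Salzo, The variable metric forward-backward splitting algorithm under mild differentiability assumptions, SIAM J. Optim. 27 (2017) 2153–2181.

[10] W. Jin, Y. Censor, M. Jiang, Bounded perturbation resilience of projected scaled gradient methods, Comput. Optim. Appl. 63 (2016) 365–392.

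[11] Z.-Q. Luo, P. Tseng, Error bounds and convergence analysis of feasible descent methods: a general approach, Ann. Oper. Res. 46 (1993) 157–178.

[12] P. Frankel, G. Garrigos, J. Peypouquet, Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates, J. Optim. Theory Appl. 165 (2015) 874–900.

[13] J. Bolte, A. Daniilidis, O. Ley, L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, Trans. Am. Math. Soc. 362 (2010) 3319–3363.

[14] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Math. Program. 195 (2022) 553–603.

[15] P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, Geom. Dedicata 38 (1991) 211–227.

[16] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, J. Geom. Anal. 25 (2015) 1211–1239.

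[17] A. Daniilidis, R. Deville, E. Durand-Cartagena, Metric and geometric relaxations of self-contracted curves, J. Optim. Theory Appl. 182 (2019) 81–109.

[18] H. Robbins, D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in: Optimizing Methods in Statistics, Academic Press, New York, 1971, pp. 233–257.

[19] R. Maulen-Soto, J. Fadili, H. Attouch, An SDE perspective on stochastic convex optimization, arXiv:2207.02750.

[20] S. Dereich, S. Kassing, Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes, arXiv:2102.09385.

[21] C.J. Argue, S. Bubeck, M.B. Cohen, A. Gupta, Y.T. Lee, A nearly-linear bound for chasing nested convex bodies, in: Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2019, pp. 117–122.

[22] J.C. Willems, Dissipative dynamical systems, Part I: general theory, Arch. Ration. Mech. Anal. 45 (1972) 321–351.

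[23] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, second ed., Springer, Cham, 2017.

[24] C. Gupta, S. Balakrishnan, A. Ramdas, Path length bounds for gradient descent and flow, J. Mach. Learn. Res. 22 (68) (2021) 1–63.
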